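# Approximate Auto-bidding Equilibria: PPAD-hardness for All Tolerances below One at Large Caps, and a Sharp Cap Threshold for $0<\eta\le\delta<1$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a second price market with ROI-constrained auto-bidders, an $(\eta,\delta)$-approximate equilibrium lets any bid within a factor $1-\eta$ of the highest win, and lets spend miss its target by a factor $1\pm\delta$. Li and Tang proved that finding one is PPAD-hard for some small constants $\eta,\delta>0$. We prove PPAD-hardness for *all* $\eta,\delta\in[0,1)$, provided that the cap $A$ on bid multipliers is absent or exceeds $(1+\delta)^3/(1-\max\{\eta,\delta\})^2$. Conversely, we give a polynomial-time algorithm for all fixed $\eta,\delta\in(0,1)$ and every fixed cap below
$$A^*(\delta)=\frac{(1+\delta)^3}{(1-\delta)^2}.$$
For $0<\eta\le\delta<1$, this determines the complexity at every cap other than $A^*(\delta)$ itself. The same gadgets show that the maximum revenue over exact equilibria is NP-hard to approximate within any factor smaller than the cap, which is tight.

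## 1 Introduction

An advertiser on a modern platform states a target return on investment (ROI) and leaves the bidding to an algorithm. The algorithm multiplies all of the advertiser's values by one number and adjusts that number until spend matches acquired value. The market is at an equilibrium when no such adjustment is needed.

Li and Tang [2024] showed that this state is PPAD-hard to reach, even up to a sufficiently small constant error. A platform could respond in two ways. It could accept a large error, such as campaigns that miss their targets by half. It could also put a low cap on the multipliers. We show that the first measure is not enough without the second. When the two tolerances satisfy $0<\eta\le\delta<1$, we also determine how low the cap has to be.

### 1.1 Approximate Equilibria and Related Works

The closest work is that of Li and Tang [2024], who introduced the equilibrium notion studied here and proved its existence. Their PPAD-hardness proof reduces from threshold games [Papadimitriou and Peng, 2021] and holds for unspecified small $\eta$ and $\delta$. Exact equilibria can be irrational [Filos-Ratsikas et al., 2024], and computing one is FIXP-complete for every fixed cap $A>1$ [Huang et al., 2026a; Shimizu, 2026].

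Large tolerances have been treated in neighboring models. For budget-constrained pacing, the PPAD-hardness result of Chen et al. [2021] was extended to constant tolerance by Chen and Li [2025], and to every tolerance below one by Liu [2026]. For ROI constraints in sponsored shopping, hardness at every tolerance below one is known under GSP [Hansen et al., 2026] and VCG [Huang et al., 2026b], for a notion that relaxes only the lower bound on spend. Our setting has simultaneous single-item auctions, and it relaxes the allocation rule and both bounds on spend at once.

Li and Tang also proved that optimizing welfare or revenue over equilibria is APX-hard. Anagnostides et al. [2026] obtained the tight factor $2$ for welfare. For revenue they proved hardness within some power of a logarithm, and within a polynomial factor under the projection games conjecture.

### 1.2 Two Channels of Interdependence

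A bidder who raises its multiplier affects a rival in two ways. It raises the *prices* of goods that the rival keeps, which pushes the rival's multiplier down. It also changes the *allocation* by taking away goods that were expensive for the rival, which lets the rival's multiplier rise.

Our reduction computes with the first channel. The difficulty is to control the second: when $\eta$ is large, a bidder who is meant only to set a price may win the good instead. Our algorithm uses the fact that the two channels are monotone in opposite directions, and that the allocation depends only on ratios of multipliers.

### 1.3 Contributions

Our results are as follows.

- For all $\eta,\delta\in[0,1)$, finding an $(\eta,\delta)$-approximate equilibrium is PPAD-hard if $A>(1+\delta)^3/(1-\max\{\eta,\delta\})^2$ (Theorem 1) or if there is no cap (Theorem 2). At $\delta=1$ the problem is trivial.
- For fixed $\eta,\delta\in(0,1)$ and fixed $A<A^*(\delta)$, the problem is solvable in polynomial time on all markets (Theorem 3). The two bounds meet when $0<\eta\le\delta$.
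- For every cap $A>1$, the maximum revenue over exact equilibria is NP-hard to approximate within any factor below $A$. Every equilibrium achieves the factor $A$ (Theorem 4).

Several ingredients come from earlier work. Li and Tang [2024] read multipliers through prices, simulate reserve prices with auxiliary bidders, and use pairs of bidders of whom at most one can bid high. Simulating a purification gate with two thresholds follows Deligkas et al. [2024] and Chen and Li [2025]. Liu [2026] and Huang et al. [2026b] also limit what an input bidder pays for supplying its signal, by a different device. The algorithm uses smoothed tie-breaking in the spirit of Borgs et al. [2007], and coupled bounds for mixed monotone maps [Guo and Lakshmikantham, 1987]. Its plan of settling what is forced and moving the rest toward the middle resembles the polymatrix algorithm of Deligkas et al. [2024].

## 2 Markets and Equilibria

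A market has $n\ge2$ bidders and $m$ divisible goods. Bidder $i$ has a rational value $v_{i,j}\ge0$ for good $j$, and each good has positive value to someone. Bidder $i$ chooses a multiplier $\alpha_i\in[1,A]$ and bids $b_{i,j}=\alpha_iv_{i,j}$. If $A=\infty$, every finite $\alpha_i\ge1$ is allowed. The price $p_j$ is the second highest bid on $j$, counted with multiplicity.

Under an allocation $x\in[0,1]^{n\times m}$, the value and spend of bidder $i$ are
$$V_i=\sum_jx_{i,j}v_{i,j},\qquad S_i=\sum_jx_{i,j}p_j.$$

**Definition 1** (Li and Tang, 2024). The pair $(\alpha,x)$ is an **$(\eta,\delta)$-approximate auto-bidding equilibrium** if:

- **(E1)** every good is fully allocated, and $x_{i,j}>0$ only if $b_{i,j}\ge(1-\eta)\max_kb_{k,j}$;
- **(E2)** $S_i\le(1+\delta)V_i$ for every $i$;
- **(E3)** $S_i\ge(1-\delta)V_i$ for every $i$ with $\alpha_i<A$.

The equilibrium is *exact* if $\eta=\delta=0$. An exact equilibrium exists for every finite cap [Li and Tang, 2024, Theorem 1]. At $\delta=1$, it suffices to set all multipliers to one and give each good to a highest bidder.

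All finite parameters are rational. We write
$$U=1+\delta,\qquad L=1-\delta,\qquad \tau=\frac1{1-\eta}.$$
A bidder is *eligible* for a good if its bid satisfies the inequality in (E1). Two facts are used repeatedly.

- **(F1)** If two bids on a good are at least $z$, its price is at least $z$. The same holds with strict inequalities.
- **(F2)** If $x_{i,j}>0$, then $p_j\le\tau\alpha_iv_{i,j}$.

Some authors charge each winner its highest rival bid instead of $p_j$. That payment equals $p_j$ for a highest bidder and also satisfies (F1) and (F2). The proofs below apply to it unchanged.

## 3 Computational Complexities

This section states the results and explains the constructions informally. The proofs are in the appendices.

### 3.1 Complexity of Finding Any Equilibrium under a Large Cap

**Theorem 1.** *Let $\eta,\delta\in[0,1)$, and let $A$ be a finite cap with*
$$A>\frac{(1+\delta)^3}{(1-\max\{\eta,\delta\})^2}.$$
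*Finding an $(\eta,\delta)$-approximate auto-bidding equilibrium is PPAD-hard, even if each bidder values at most four goods and each good is valued by at most three bidders.*

**Theorem 2.** *Let $\eta,\delta\in[0,1)$ and $A=\infty$. Finding an $(\eta,\delta)$-approximate auto-bidding equilibrium is PPAD-hard, even on markets guaranteed to have an exact equilibrium.*

Appendices A and B contain the proofs. Both reductions are polynomial in the encoding length of the parameters, and the number $n$ of bidders does not depend on the parameters. Theorem 2 therefore remains true for $\eta=\delta=1-2^{-n^c}$, for any fixed positive integer $c$.

Table 1 shows the basic gadget. A gate bidder $u$ has a weight $w_u$ and a threshold $h_u$. Most of its value lies in an *input good*, whose price is set by other gate bidders. It also values a tiny, overpriced *probe good*.

| | input good $g_u$ | probe good of $u$ |
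|---|---|---|
| gate bidder $u$ | $w_u$ | $\varepsilon w_u$ |
| each input of $u$ | $Uw_u/h_u$ | |
| each of two guards | | $\phi\varepsilon w_u$ |

*Table 1: Values of an ordinary gate bidder. Here $\phi>U$ and $\varepsilon$ is small.*

Put $\rho=U/(1-\max\{\eta,\delta\})$. The gadget acts as an inverter.

- If some input multiplier reaches $h_u$, then $u$ has no surplus to spend on the probe good and must bid low.
- If all input multipliers are somewhat below $h_u/\rho$, then $u$ underspends and must go to the cap.

Purification needs two gates whose undetermined ranges $[h_u/\rho,h_u]$ are disjoint. Fitting both ranges between $U$ and $A$ gives the bound $A>U\rho^2$. There are two obstacles to reaching it.

First, guards cannot push a multiplier all the way down to $U$. We therefore let two *twins* compete for one probe good. This pushes the smaller of their multipliers to at most $U$, whatever $\eta$ is.

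Second, an underspending bidder might satisfy (E3) by buying part of the next gate's input good. This is harmless when the next gate is much lighter, but weights cannot decrease all the way around a cycle. We restore the weight with a light bidder that feeds exactly one heavy bidder. If the light bidder is eligible for the heavy bidder's good at all, then the heavy bidder is already bidding low. That is the output the light bidder was supposed to force.

### 3.2 Complexity of Finding Any Equilibrium under a Small Cap

**Theorem 3.** *Let $\eta,\delta\in(0,1)$ and $1\le A<A^*(\delta)$. An $(\eta,\delta)$-approximate auto-bidding equilibrium can be computed deterministically in time polynomial in the input length, $1/\eta$, $1/\delta$ and $A/(A^*(\delta)-A)$.*

**Corollary 1.** *Fix $0<\eta\le\delta<1$ and a cap $A$. Finding an $(\eta,\delta)$-approximate auto-bidding equilibrium takes polynomial time if $A<A^*(\delta)$ and is PPAD-hard if $A>A^*(\delta)$.*

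For example, the transition occurs at $A\approx1.643$ for $\eta=\delta=0.1$, and at $A=13.5$ for $\eta=\delta=0.5$.

Appendix C proves Theorem 3. The algorithm keeps an interval of multipliers for each bidder, initially about $[U,A]$. Whatever the others do within their intervals, a bidder satisfies (E2) at its lower end and (E3) at its upper end. Let $R=U/L$. The assumption on $A$ says that the ends of each interval initially differ by a factor below $R^2$.

The algorithm first shrinks intervals one at a time, for as long as it can. The reason it gets stuck turns out to certify that all intervals can be shrunk *simultaneously*, to a ratio of at most $R$. After a second round of shrinking one at a time, the lower ends form an approximate equilibrium.

### 3.3 Complexity of Finding a Revenue Optimal Equilibrium

**Theorem 4.** *Let $1\le A'<A<\infty$. In markets with cap $A$, it is NP-hard to approximate the maximum revenue over exact equilibria within a factor $A'$. Every exact equilibrium is within a factor $A$ of this maximum.*

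The proof is in Appendix D. As in Anagnostides et al. [2026], low-value gates control high-value prices. Here all clauses of a formula feed one bidder, who sets the price of a single dominant good, so no gap problem is needed. When the cap is part of the input, the same reduction rules out a factor $2^{n^c}$ for every fixed $c$, unless P = NP.

## 4 Conclusion

Without a cap on multipliers, no tolerances below one remove the PPAD-hardness of second price auto-bidding. A cap below $A^*(\delta)$ does remove it for positive tolerances, and for $\eta\le\delta$ no cap above $A^*(\delta)$ does. We leave three cases open: the boundary $A=A^*(\delta)$, small caps with $\eta=0<\delta$, and the caps between our two bounds when $\eta>\delta$.

## A Proof of Theorem 1 (PPAD-hardness under a Large Cap)

We reduce from Pure-Circuit. An instance consists of nodes and gates. The nodes of each gate are distinct, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following constraints.

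- **NOT:** if the input is $0$ or $1$, the output is its negation.
- **NOR:** if some input is $1$, the output is $0$. If both inputs are $0$, the output is $1$.
- **PURIFY** (one input, two outputs): at least one output is $0$ or $1$. If the input is $0$ or $1$, both outputs equal it.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate [Deligkas et al., 2024, Corollary 2.3].

**Parameters.** Let $\ell=\min\{L,1/\tau\}$ and $\rho=U/\ell$, so that $A>U\rho^2$. Fix a rational $\sigma>1$ with $\sigma^2U\rho^2\le A$, for example $\sigma=2A/(A+U\rho^2)$. Set
$$r=\sigma\rho,\qquad B=Ur,\qquad \varepsilon=\frac{\ell(1-1/\sigma)}{4\tau A}.$$
Then
$$r>\tau U,\qquad \tau U^2<B\le A/r<A,\qquad U/r=\ell/\sigma. \tag{1}$$
A bidder is *high* if its multiplier equals $A$, and *low* if its multiplier is at most $B$. All lemmas refer to an arbitrary $(\eta,\delta)$-approximate equilibrium. Values not mentioned are zero.

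**Guards.** A good worth $v>0$ to a bidder $u$ is *guarded at rate $\phi$* if exactly two other bidders value it, each at $\phi v$, and these two guards value nothing else.

**Lemma 1.** *The price of such a good is at least $\phi v$. Bidder $u$ receives none of it if $\alpha_u<\phi/\tau$, and all of it if $\alpha_u>\tau U\phi$.*

*Proof.* Both guards bid at least $\phi v$, which gives the first two claims. Suppose that $\alpha_u>\tau U\phi$.

If some guard has a multiplier above $U$, then its bid and the bid of $u$ both exceed $U\phi v$. So does the price, and by (E2) neither guard receives a share. Otherwise both guards bid at most $U\phi v<\alpha_uv/\tau$, so neither is eligible. Bidders with value zero are never eligible. ∎

**Gate bidders.** A gate bidder $u$ has a weight $w_u>0$, a threshold $h_u\in\{B,A\}$, and a nonempty set $I_u$ of other bidders, called its *inputs*. We call $u$ a *reader* of each of its inputs, and write $y_u=\max_{k\in I_u}\alpha_k$.

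The input good $g_u$ is worth $w_u$ to $u$ and $Uw_u/h_u$ to each input. The highest rival bid that $u$ faces on $g_u$ is thus $Uw_uy_u/h_u$.

Bidder $u$ also has a probe good worth $\varepsilon w_u$ to it. There are two kinds of gate bidder.

- The probe good of an *ordinary* bidder is guarded at rate $\phi=r/\tau$. Note that $\phi>U$ and $\tau U\phi=B$.
- Two *twins* have the same weight, threshold and inputs. They share one probe good, which nobody else values.

Call good $j$ *expensive for $i$* if $p_j\ge Uv_{i,j}$, and *strictly expensive* if the inequality is strict.

**Lemma 2.**

1. *If $k\in I_d$ and $\alpha_k>U$, then $g_d$ is expensive for $k$.*
2. *If $u$ is ordinary and $y_u\ge h_u$, then $u$ is low.*
3. *If $t,t'$ are twins and $y_t\ge h_t$, then $\min\{\alpha_t,\alpha_{t'}\}\le U$.*

*Proof.* For part 1, let $v=Uw_d/h_d$ be the value of $g_d$ to $k$. Bidder $k$ bids more than $Uv$. Bidder $d$ bids at least $w_d$, which exceeds $Uv$ because $h_d\ge B>U^2$. Now apply (F1).

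Next, let $u$ be any gate bidder with $\alpha_u>U$ and $y_u\ge h_u$. Both $u$ and one of its inputs bid at least $Uw_u$ on $g_u$, so $g_u$ is expensive for $u$. By part 1, the input goods of its readers are also expensive for $u$. Hence, by (E2), $u$ receives no share of its probe good if that good is strictly expensive.

For part 2, suppose that $\alpha_u>B$. By Lemma 1, $u$ receives its whole probe good, and that good is strictly expensive. This is a contradiction.

For part 3, suppose that both multipliers exceed $U$. The shared probe good is then strictly expensive for both twins. One of them must receive a share, again a contradiction. ∎

**Lemma 3.** *Let $u$ be a gate bidder with at most two readers and with $y_u\le h_u/r$. Suppose that $w_d\le\varepsilon w_u$ for every reader $d$ such that $u$ receives a share of $g_d$. Then $u$ is high.*

*Proof.* Every rival bid on $g_u$ is at most $Uw_u/r=\ell w_u/\sigma<w_u/\tau$. Since $u$ bids at least $w_u$, it is the only eligible bidder. Thus $V_u\ge w_u$, and $u$ pays at most $\ell w_u/\sigma$ for $g_u$.

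Bidder $u$ receives shares of at most three other goods. Each is worth at most $\varepsilon w_u$ to it, since $U/h_d<1$. By (F2),
$$S_u\le\frac{\ell w_u}{\sigma}+3\tau A\varepsilon w_u<\ell w_u\le LV_u.$$
Condition (E3) forces $\alpha_u=A$. ∎

**The market.** Gate bidders are ordinary and have threshold $A$ unless stated otherwise.

- For each node $v$, create a bidder $v$ of weight $1$ and a *relay* bidder $\hat v$ of weight $\varepsilon^3$. Set $I_v=\{\hat v\}$.
- For each NOT or NOR gate with output $v$, create a bidder $o$ of weight $\varepsilon$. Its inputs are the bidders of the gate's input nodes. Set $I_{\hat v}=\{o\}$.
- For each PURIFY gate with input $u$ and outputs $v_1,v_2$, create the six bidders in Table 2. Set $I_{\hat v_1}=\{d_1,d_1'\}$ and $I_{\hat v_2}=\{d_2,d_2'\}$.

| bidders | weight | threshold | input |
|---|---|---|---|
| twins $t,t'$ | $\varepsilon$ | $A$ | $u$ |
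| $d_1$ and $d_1'$ | $\varepsilon^2$ | $B$ | $t$ and $t'$, respectively |
| $d_2$ and $d_2'$ | $\varepsilon^2$ | $A$ | $t$ and $t'$, respectively |

*Table 2: Bidders for a PURIFY gate with input $u$.*

Each gate bidder has at most two inputs and at most two readers. So each bidder values at most four goods, and each good is valued by at most three bidders.

Unless $u$ is a relay, all its readers have weight at most $\varepsilon w_u$. Lemmas 2 and 3, together with (1), give two rules for ordinary bidders that are not relays.

- **(R1)** With threshold $A$, the bidder is low if some input is high, and high if all inputs are low.
- **(R2)** With threshold $B$, the bidder is low if $y_u\ge B$, and high if $y_u\le U$.

The next lemma handles the increase in weight from $\hat v$ to $v$.

**Lemma 4.** *If some input of $\hat v$ is high, then $v$ is high. If all inputs of $\hat v$ are low, then $v$ is low.*

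*Proof.* In the first case $\hat v$ is low by Lemma 2, so $v$ is high by (R1).

In the second case, suppose that $\alpha_v>B$. Lemma 2 applied to $v$ gives $\alpha_{\hat v}<A$. So $\hat v$ bids less than $U$ on $g_v$, while $v$ bids more than $B>\tau U$. Hence $\hat v$ is not eligible for $g_v$. Since $v$ is its only reader and $y_{\hat v}\le B\le A/r$, Lemma 3 applies to $\hat v$. It gives $\alpha_{\hat v}=A$, a contradiction. ∎

*Proof of Theorem 1.* Assign $1$ to a node whose bidder is high, $0$ to a node whose bidder is low, and $\bot$ to every other node. The NOT and NOR gates are satisfied by (R1) for $o$ and Lemma 4.

Consider a PURIFY gate, and let $z=\min\{\alpha_t,\alpha_{t'}\}$. Rules (R1) and (R2) and Lemma 4 give four implications.

- If $z\le U$, one of $d_1,d_1'$ is high, so $v_1$ is high.
- If $z\ge B$, both $d_1,d_1'$ are low, so $v_1$ is low.
- If $z\le B$, one of $d_2,d_2'$ is high, so $v_2$ is high.
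- If $z=A$, both $d_2,d_2'$ are low, so $v_2$ is low.

By the second and third implications, at least one output is $0$ or $1$. If $u$ is high, then $z\le U$ by Lemma 2, and both outputs are high. If $u$ is low, then $z=A$ by Lemma 3 applied to each twin, and both outputs are low.

So every approximate equilibrium yields a Pure-Circuit solution. The market has linearly many bidders and goods, and each value is obtained from $\eta,\delta,A$ by a constant number of arithmetic operations. ∎

**Further remarks.** The proof uses only $0<L\le1\le U$. It therefore also covers overspending by an arbitrarily large factor $U$, provided that $A>U^3/\ell^2$.

## B Proof of Theorem 2 (PPAD-hardness without a Cap)

Let $\kappa=\tau^2U$. Define $\eta',\delta'\in[0,1)$ by
$$1-\eta'=\frac{1-\eta}{\kappa},\qquad 1-\delta'=\frac{1-\delta}{\kappa}.$$
Choose a cap $C$ for which Theorem 1 applies to $(\eta',\delta')$. Since $\delta'\ge\delta$, we have $C>U$. Let $\mathcal M$ be a market produced by that reduction.

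For each bidder $i$ of $\mathcal M$, add a *ceiling good* worth $M$ to $i$, guarded at rate $\tau C$ by two new guards. Choose $M$ so that $(\tau C-U)M>U\sum_jv_{i,j}$ for every $i$, where the sum is over the goods of $\mathcal M$.

Consider an $(\eta,\delta)$-approximate equilibrium $(\alpha,x)$ of the enlarged market, with any cap $A>\kappa C$, finite or infinite. Every original bidder satisfies
$$\alpha_i\le\kappa C. \tag{2}$$
Otherwise Lemma 1 would give it its whole ceiling good. Its spend would then be at least $\tau CM>U(M+\sum_jv_{i,j})\ge UV_i$, contradicting (E2).

Set $\alpha_i'=\min\{\alpha_i,C\}$ and restrict $x$ to $\mathcal M$. By (2), no bid or price in $\mathcal M$ rises, and none falls by more than a factor $\kappa$. We check that the result is an $(\eta',\delta')$-approximate equilibrium of $\mathcal M$ with cap $C$.

- **(E1).** The new guards receive no original goods. Each winner still bids at least $(1-\eta)/\kappa$ times the highest bid.
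- **(E2).** The ceiling good is expensive for $i$, so deleting it preserves $S_i\le UV_i$. Lowering prices preserves this too, and $U\le1+\delta'$.
- **(E3).** If $\alpha_i'<C$, then $\alpha_i<C<A$. So $i$ satisfied $S_i\ge LV_i$, and by Lemma 1 it received none of its ceiling good. Its new spend is at least $(L/\kappa)V_i=(1-\delta')V_i$.

Hardness now follows from Theorem 1.

For existence, take an exact equilibrium of the enlarged market with a finite cap above $\kappa C$. By (2), no original bidder is at the cap, so each has $S_i=V_i$. Each new guard has $S_i\ge V_i$ by Lemma 1, and hence $S_i=V_i$. The same pair is therefore an exact equilibrium for $A=\infty$. ∎

## C Proof of Theorem 3 (A Polynomial-Time Algorithm under a Small Cap)

If $A\le U$, set every multiplier to $A$ and give each good to a highest bidder. From now on assume $A>U$. After scaling all values by a common factor, we may assume that they are integers in $[0,W]$.

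**The grid.** Write $A^*=U^3/L^2$ and set
$$\xi=\frac1{28}\min\Big\{\eta,\ \delta,\ \frac{A^*-A}{A}\Big\}.$$
Let $K\ge2$ be the least integer with $mnAW(1+\xi)^{-K}\le\xi L$. Put $\gamma=1+\xi/K$ and $q=\gamma^K$. Then $1+\xi\le q\le e^{\xi}$. Since $e^{y/2}\le1+y$ on $[0,1]$,
$$q^{14}\le\min\{\tau,\ U,\ A^*/A\},\qquad mnAWq^{-K}\le\xi L. \tag{3}$$

Let $T$ be the least integer such that $\mu:=A\gamma^{-2T}\le U/q$. Then $T\ge1$. Since $\gamma^2\le q$, we have $1\le U/q^2\le\mu\le U/q$. Define
$$\theta=\mu/q,\qquad \theta'=\theta\gamma^{-T-K}.$$
These serve as internal upper and lower targets for the ratio of spend to value. By (3),
$$U-\theta\ge\frac{U}{q^2}(q^2-1)\ge\xi,\qquad (\theta')^2=\frac{\mu^3}{Aq^4}\ge\frac{U^3}{Aq^{10}}\ge q^4L^2.$$
As $q^2-q\ge\xi$, it follows that
$$\theta+\xi L\le U,\qquad \theta'-\xi L\ge qL. \tag{4}$$

For $a\in\mathbb Z^n$, let $\alpha_i(a)=\mu\gamma^{a_i}$. The levels $0,\dots,2T$ give multipliers from $\mu$ to $A$. For an integer $k$, the vector $a+k$ is obtained by adding $k$ to every coordinate. We write $e_i$ for the $i$-th unit vector and $y^+=\max\{y,0\}$. Inequalities, minima and maxima of vectors are coordinatewise.

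**Separating the two channels.** Define smoothed shares and highest rival bids by
$$s_{i,j}(a)=\frac{(\alpha_i(a)v_{i,j})^K}{\sum_k(\alpha_k(a)v_{k,j})^K},\qquad c_{i,j}(a)=\max_{k\ne i}\alpha_k(a)v_{k,j}.$$
For $a,z\in\mathbb Z^n$, let
$$F_i(a,z)=\sum_j\Big[s_{i,j}(a)\big(c_{i,j}(z)-\theta v_{i,j}\big)^+-\big(\theta v_{i,j}-c_{i,j}(z)\big)^+\Big].$$
This estimates the overspending of bidder $i$ when $a$ determines the allocation and $z$ determines the prices.

**Lemma 5.**

1. *$F_i(a,z)$ is nondecreasing in $a_i$, nonincreasing in $a_k$ for $k\ne i$, and nondecreasing in $z$.*
2. *$F_i(a+k,z)=F_i(a,z)$ for every integer $k$.*
3. *$F_i(a+e_i,z)\le F_i(a,z+K)$.*

*Proof.* Parts 1 and 2 are immediate from the formulas. For part 3, note that $s_{i,j}(a+e_i)\le q\,s_{i,j}(a)$ and $c_{i,j}(z+K)=q\,c_{i,j}(z)$. For $c,y\ge0$ we have $q(c-y)^+\le(qc-y)^+$ and $(y-c)^+\ge(y-qc)^+$. Comparing the sums term by term gives the claim. ∎

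**The algorithm.** A *box* is a pair of integer vectors with $0\le\underline a\le\overline a\le2T$. It is *safe* if, for every $i$,

- **(S1)** $\underline a_i=0$ or $F_i(\underline a,\overline a)\le0$;
- **(S2)** $\overline a_i=2T$ or $F_i(\overline a,\underline a+T+K)\ge0$.

To *tighten* a box, apply the following moves to coordinates with $\underline a_i<\overline a_i$, one move at a time, until neither is available.

- If $F_i(\underline a+e_i,\overline a)\le0$, increase $\underline a_i$ by one.
- If $F_i(\overline a-e_i,\underline a+T+K)\ge0$, decrease $\overline a_i$ by one.

Each move preserves safety. The condition at the endpoint that moves is exactly the one tested, and all other conditions are preserved by Lemma 5(1).

When tightening ends, both tests fail at every $i$ with $\underline a_i<\overline a_i$. For such $i$, Lemma 5(3) gives
$$F_i(\underline a,\overline a+K)>0\qquad\text{and}\qquad F_i(\overline a,\underline a+T)<0. \tag{5}$$

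The algorithm has three steps.

1. Start with the safe box $\underline a=0$, $\overline a=2T$, and tighten it.
2. Replace it by $\underline a'=\max\{\underline a,\overline a-T\}$ and $\overline a'=\min\{\overline a,\underline a+T\}$.
3. Tighten the new box and return its lower corner.

**Lemma 6.** *Step 2 produces a safe box with $\overline a'-\underline a'\le T$.*

*Proof.* Since $0\le\overline a-\underline a\le2T$, we have $\underline a\le\underline a'\le\overline a'\le\overline a$. Also $\overline a'\le\underline a+T\le\underline a'+T$. At an endpoint that does not move, the safety condition is preserved by Lemma 5(1).

Suppose that $\underline a_i'>\underline a_i$. Then (5) holds for $i$. We have $\underline a'\ge\overline a-T$, with equality in coordinate $i$, and $\overline a'\le\underline a+T$. Parts 1 and 2 of Lemma 5 give
$$F_i(\underline a',\overline a')\le F_i(\overline a-T,\underline a+T)=F_i(\overline a,\underline a+T)<0.$$

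Suppose that $\overline a_i'<\overline a_i$. Again (5) holds for $i$. We have $\overline a'\le\underline a+T$, with equality in coordinate $i$, and $\underline a'+T\ge\overline a$. Therefore
$$F_i(\overline a',\underline a'+T+K)\ge F_i(\underline a+T,\overline a+K)=F_i(\underline a,\overline a+K)>0.$$
So (S1) and (S2) both hold. ∎

**Lemma 7.** *The returned vector $a$ satisfies, for every $i$:*

1. *$a_i=0$ or $F_i(a,a)\le0$;*
2. *$a_i=2T$ or $F_i(a,a+T+K)\ge0$.*

*Proof.* Let $(a,\overline a)$ be the final box. It is safe, and $a\le\overline a\le a+T$. Part 1 follows from (S1), because $F_i(a,a)\le F_i(a,\overline a)$.

For part 2, if $a_i<\overline a_i$, then (5) gives
$$F_i(a,a+T+K)\ge F_i(a,\overline a+K)>0.$$
If $a_i=\overline a_i<2T$, then Lemma 5(1) and (S2) give
$$F_i(a,a+T+K)\ge F_i(\overline a,a+T+K)\ge0.$$
The only remaining case is $a_i=2T$. ∎

*Proof of Theorem 3.* Let $\alpha=\alpha(a)$ for the returned vector $a$, and abbreviate $s_{i,j}=s_{i,j}(a)$ and $c_{i,j}=c_{i,j}(a)$.

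**Allocation.** Let $E_j=\{i:q\,b_{i,j}\ge\max_kb_{k,j}\}$. Set $x_{i,j}=s_{i,j}/\sum_{k\in E_j}s_{k,j}$ for $i\in E_j$, and $x_{i,j}=0$ otherwise. Since $q\le\tau$, condition (E1) holds. Bidders outside $E_j$ have total smoothed share at most $nq^{-K}$, so $|x_{i,j}-s_{i,j}|\le nq^{-K}$ for all $i,j$.

Let $C_i=\sum_jx_{i,j}c_{i,j}$. We always have $\min\{b_{i,j},c_{i,j}\}\le p_j\le c_{i,j}$. For $i\in E_j$ we also have $c_{i,j}\le q\,b_{i,j}$. Hence
$$C_i/q\le S_i\le C_i\le q\alpha_iV_i. \tag{6}$$

For $\lambda\in\{\theta,\theta'\}$, put
$$\Delta_i(\lambda)=\sum_j\big[s_{i,j}(c_{i,j}-\lambda v_{i,j})^+-(\lambda v_{i,j}-c_{i,j})^+\big].$$
Then $\Delta_i(\theta)=F_i(a,a)$ and $\Delta_i(\theta')=\gamma^{-T-K}F_i(a,a+T+K)$.

Call good $j$ *$\lambda$-cheap* for $i$ if $c_{i,j}<\lambda v_{i,j}$. On such a good, $b_{i,j}\ge q\theta v_{i,j}>q\,c_{i,j}$, so $x_{i,j}=1$. This has two consequences. First, a bidder with a $\lambda$-cheap good has $V_i\ge1$, because values are integers. Second, replacing $s$ by $x$ in $\Delta_i(\lambda)$ gives exactly $C_i-\lambda V_i$. Since $c_{i,j}\le AW$, (3) yields
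$$|C_i-\lambda V_i-\Delta_i(\lambda)|\le\xi L. \tag{7}$$

**Condition (E2).** If $a_i=0$, then (6) gives $S_i\le q\mu V_i\le UV_i$. Otherwise $\Delta_i(\theta)\le0$ by Lemma 7, and there are two cases.

- If $i$ has a $\theta$-cheap good, then $V_i\ge1$. By (7) and (4), $S_i\le C_i\le(\theta+\xi L)V_i\le UV_i$.
- If it has none, every term of $\Delta_i(\theta)$ is nonnegative and must vanish. As $x_{i,j}>0$ implies $s_{i,j}>0$, every good that $i$ receives has $c_{i,j}\le\theta v_{i,j}$. So $S_i\le\theta V_i\le UV_i$.

**Condition (E3).** If $\alpha_i<A$, then $\Delta_i(\theta')\ge0$ by Lemma 7. If $i$ has a $\theta'$-cheap good, then $V_i\ge1$, and (7) gives $C_i\ge(\theta'-\xi L)V_i$. If it has none, then $C_i\ge\theta'V_i$ directly. In both cases, (6) and (4) give $S_i\ge C_i/q\ge LV_i$.

**Running time.** We have
$$K=O\Big(\xi^{-1}\log\frac{mnAW}{\xi L}\Big),\qquad T=O(K\xi^{-1}\log A).$$
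Each move reduces $\sum_i(\overline a_i-\underline a_i)$ by one, so there are at most $2nT$ moves. Finding a move takes at most $2n$ evaluations of the functions $F_i$. Their arguments lie in $[0,3T+K]^n$, so all numbers involved are rationals of polynomial bit length and can be computed exactly. ∎

## D Proof of Theorem 4 (Tight Inapproximability of Revenue)

The price of each good lies between its second highest value and $A$ times that value. The revenues of any two equilibria therefore differ by a factor of at most $A$.

For hardness, we reduce from 3SAT. Use the gate bidders of Appendix A with $\eta=\delta=0$ and a rational $\sigma>1$ such that $\sigma^2\le A/A'$. Then $U=\ell=\tau=1$ and $r=B=\sigma$. The market has four parts.

- For each variable, two literal bidders share a good worth $1$ to each.
- Each clause has an ordinary gate bidder of weight $1$ and threshold $A$, whose inputs are the clause's literals.
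- An ordinary gate bidder $o$ of weight $\varepsilon$ and threshold $A$ has all clause bidders as inputs.
- A *prize good* is worth $M$ to $o$ and $2AM$ to a new bidder $z$.

Bidder $z$ always wins the prize good, at price $\alpha_oM$. Since $o$ receives none of it, Lemmas 2 and 3 are unaffected. The other goods yield revenue at most $Q=A\sum_{j\ne\text{prize}}\max_iv_{i,j}$. Choose $M>Q/(\sigma^2-\sigma)$.

**Unsatisfiable formulas.** In any equilibrium, at least one literal bidder of each variable has multiplier $1$. Otherwise their shared good would be strictly expensive for both. All their other goods would be expensive by Lemma 2(1), so whoever received a share of the shared good would violate (E2).

For each variable, choose a literal with multiplier $1$ and make it false. This assignment falsifies some clause, and Lemma 3 shows that the bidder of that clause is high. Lemma 2(2) then gives $\alpha_o\le\sigma$. The revenue is at most
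$$\sigma M+Q<\sigma^2M\le AM/A'.$$

**Satisfiable formulas.** Fix a satisfying assignment. Give multiplier $A$ to the true literals, to $o$ and to $z$, and multiplier $1$ to everyone else. Allocate the goods as follows.

- Each variable's good goes to its true literal, at price $1$.
- Each clause bidder ties with a true literal on its input good, and takes that good at price $1$.
- Each clause bidder's probe good goes to a guard, at a price equal to the guard's value.
- Bidder $o$ takes its input good and its probe good. It pays $\varepsilon(1/A+\sigma\varepsilon)\le\varepsilon(1/\sigma+A\varepsilon)\le\varepsilon\le V_o$.
- Bidder $z$ takes the prize good, at price $AM\le V_z$.

Every good goes to a highest bidder. The capped bidders $o$ and $z$ satisfy (E2), and every other bidder has $S_i=V_i$. This is an exact equilibrium with revenue at least $AM$.

The two cases are separated by a factor greater than $A'$. The reduction is polynomial in the size of the formula and the encoding lengths of $A$ and $A'$, and the number of bidders depends only on the formula. ∎
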